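# The Continuity of Metric Projections Under Infinitely Many Linear Constraints

Claude

*Autonomous unpublished manuscript*

Let $x_0$ be the point nearest to $f$ in a subset of a real Hilbert space defined by an arbitrary family of linear inequalities with bounded normals and a strong Slater point. For finite families, Daniel proved that errors of size $\epsilon$ in the data move $x_0$ by $O(\epsilon)$, and he left infinite families open. We give a necessary and sufficient condition for this estimate in terms of the unperturbed data. Under strict complementarity, and for totally bounded normals, the condition becomes an explicit test on single constraints. The test allows finitely many equalities under rank-preserving perturbations, and it contains Daniel's theorem. For infinite descriptions of a polyhedron not containing $f$ we also find the exact order of the displacement, which can be any power of $\epsilon$ with exponent between $\frac12$ and $1$.

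## 1. Introduction

Constraints such as $\alpha(t)\le x(t)\le\beta(t)$ on an interval lead to the problem of approximating a point $f$ of a real Hilbert space from a set $C_0=\{x\mid\langle l_t,x\rangle\le a_t,\ t\in T\}$ with $T$ infinite. We ask how far the best approximation $x_0$ can move when each $l_t$ and $a_t$ is in error by at most $\epsilon$.

Daniel [7] showed that the distance between the constraint sets yields only a bound of order $\sqrt\epsilon$. He improved this to $O(\epsilon)$ for finite $T$, under a rank hypothesis [7, Theorem 3.10], and he raised the problem of finding conditions for the same estimate when $T$ is arbitrary. That problem is our subject. *Except where we say otherwise, we translate so that $f=0$.*

A variant of Daniel's example shows what is at stake. Fix $p>0$, and describe the quadrant $\xi\ge0,\ \eta\ge1$ by
$$\xi\ge0,\qquad \eta+t\xi\ge 1-t^p\quad(0\le t\le1).$$
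Neither the set nor $x_0=(0,1)$ depends on $p$. We shall see, however, that the worst displacement has order $\epsilon$ for $p\le1$, order $\epsilon^{1/p}$ for $1\le p\le2$, and order $\sqrt\epsilon$ for $p\ge2$. So the answer must involve the description of the set. Here it depends on how the tilt $t$ of a constraint compares with its slack $t^p$.

We assume throughout that the $l_t$ are bounded and that there is a strong Slater point. Theorem 4.1 characterizes the $O(\epsilon)$ estimate with no further hypothesis, by a condition on all finite subfamilies. The main result, Theorem 4.7, replaces this by a comparison of tilt with slack for each constraint separately. It assumes strict complementarity, and its necessity part assumes that the $l_t$ are totally bounded. For a given system in $\mathbf R^m$, both assumptions hold for almost every $f$. Section 3 treats the rates between $\epsilon$ and $\sqrt\epsilon$. Section 5 determines, for bounded sets in $\mathbf R^m$, when the constant can be taken locally uniform in $f$.

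For finite $T$, later work gives Lipschitz estimates between two perturbed problems [1, 14] and exact constants for perturbations of $f$ and the right-hand sides [4]. For infinite $T$, the closest result known to us is that of Cánovas, Dontchev, López and Parra [3]. For convex programs in $\mathbf R^m$ they give a sufficient condition, which amounts to strong uniqueness of the minimizer, and they prove it necessary when the program is linear. For projections it is not necessary: it fails in the example above for every $p$. Other sufficient conditions appear in [2, 6, 13], and linear objectives are characterized in [5]. We know of no earlier characterization for the metric projection.

## 2. Reduction to the Unperturbed Data

Let $X$ be a real Hilbert space, $T$ a nonempty set, and
$$C_0=\{x\mid \langle l_t,x\rangle\le a_t\ \text{for all } t\in T\},\qquad \|l_t\|\le L.\tag{2.1}$$
We call $a_t-\langle l_t,x\rangle$ the *slack* of $t$ at $x$. We assume that there are $\tilde x$ and $h>0$ with
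$$\langle l_t,\tilde x\rangle\le a_t-h\quad\text{for all } t\in T.\tag{2.2}$$
Without this, arbitrarily small perturbations make the system inconsistent. Equalities are added in Section 4.

An *$\epsilon$-perturbation* has data with $\|l_t'-l_t\|\le\epsilon$ and $|a_t'-a_t|\le\epsilon$. Its feasible set is $C_\epsilon$, and $x_\epsilon$ is the point of least norm in $C_\epsilon$. Let $\omega(\epsilon)$ be the supremum of $\|x_\epsilon-x_0\|$ over all $\epsilon$-perturbations. All estimates are for sufficiently small $\epsilon>0$, and $c$ is a generic positive constant.

We write $P_Q$ for the metric projection onto $Q$, and $N(x)$ for the normal cone of $C_0$ at $x$. Put
$$n=-x_0,\qquad N=N(x_0),\qquad s_t=a_t-\langle l_t,x_0\rangle,\qquad \sigma_t=\operatorname{dist}(l_t,N).$$
Then $n\in N$, and the polar cone $N^\circ$ contains $C_0-x_0$. A *combination over* $S\subset T$ is a finite sum $\sum\lambda_tl_t$ with $t\in S$ and $\lambda_t\ge0$; its *mass* is $\sum\lambda_t$. The first lemma is standard.

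**Lemma 2.3.** *For $x\in C_0$, let $N_\gamma(x)$ be the closure of the set of combinations over the indices with slack at most $\gamma$ at $x$. Then $N(x)=\bigcap_{\gamma>0}N_\gamma(x)$. If $\gamma\le h/2$, such a combination $p$ has mass at most $2\|p\|\,\|x-\tilde x\|/h$.*

*Proof.* The mass bound follows from $\langle l_t,x-\tilde x\rangle\ge h/2$. If $p$ lies in every $N_\gamma(x)$, this bound gives $\langle p,y-x\rangle\le c\gamma$ for all $y\in C_0$ and all small $\gamma$, so $p\in N(x)$.

If $p\notin N_\gamma(x)$, there is $y$ with $\langle p,y\rangle>0\ge\langle l_t,y\rangle$ for all $t$ of slack at most $\gamma$. Then $x+\theta y\in C_0$ for small $\theta>0$, so $p\notin N(x)$. Q.E.D.

We also note that if the slacks of $t_k$ at $x$ tend to zero, then every weak cluster point of $l_{t_k}$ lies in $N(x)$.

Let $T(u,\epsilon)=\{t\mid s_t-\langle l_t,u\rangle\le\epsilon\}$. Define $R(\epsilon)$ to be the set of $u$ such that
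$$\langle l_t,u\rangle\le s_t+\epsilon\quad\text{for all }t\in T,\tag{2.4}$$
$$\|n-u-p\|\le\epsilon\quad\text{for some combination } p=\textstyle\sum\lambda_tl_t\text{ over }T(u,\epsilon).\tag{2.5}$$

**Proposition 2.6.**

(1) *For every $\epsilon$-perturbation, $x_\epsilon-x_0\in R(c\epsilon)$.*

(2) *Every $u\in R(\epsilon)$ satisfies $\|u\|\le\omega(\epsilon)+\epsilon$.*

(3) *For $u\in R(\epsilon)$ and $\lambda$ as in Eq. (2.5),*
$$\textstyle\sum\lambda_t\le c,\qquad \operatorname{dist}(u,C_0-x_0)\le c\epsilon,\qquad |\langle n,u\rangle|\le c\epsilon,\qquad \|u\|\le c\sqrt\epsilon.$$

*The constants and the admissible range of $\epsilon$ depend only on $L$, $h$ and a bound for $\|\tilde x\|$.*

*Proof.* (1) The perturbed system satisfies Eq. (2.2) with $h/2$ in place of $h$, so $\|x_\epsilon\|\le\|\tilde x\|$. Lemma 2.3, applied to that system, gives a sum $\sum\lambda_tl_t'$ of bounded mass within $\epsilon$ of $-x_\epsilon$, over indices whose perturbed slack at $x_\epsilon$ is at most $\epsilon$. Removing the primes changes this sum and all slacks at $x_\epsilon$ by at most $c\epsilon$.

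(2) Put $x=x_0+u$, $l_t'=l_t$ and $a_t'=\max\{a_t-\epsilon,\langle l_t,x\rangle\}$. This is an $\epsilon$-perturbation for which $x$ is feasible and every index in $T(u,\epsilon)$ is active at $x$. Hence $x=P_{C_\epsilon}(x+p)$. Since $\|x+p\|\le\epsilon$ and projections are nonexpansive, $\|x-x_\epsilon\|\le\epsilon$.

(3) By (2), $u$ is bounded. The mass is bounded because $\langle l_t,x_0+u-\tilde x\rangle\ge h/2$ on $T(u,\epsilon)$. With $\theta=\epsilon/(h+\epsilon)$, the point $(1-\theta)u+\theta(\tilde x-x_0)$ lies in $C_0-x_0$. This gives the distance bound, and hence $\langle n,u\rangle\le c\epsilon$. Finally, $\langle l_t,u\rangle\ge-\epsilon$ on $T(u,\epsilon)$, so Eq. (2.5) gives $\langle n-u,u\rangle\ge-c\epsilon$. Thus $\|u\|^2\le\langle n,u\rangle+c\epsilon$, and the last two bounds follow. Q.E.D.

The perturbation used in (2) changes only the $a_t$, and it is continuous in $t$ if the data are. So the rates found below are unchanged if only such perturbations are allowed.

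Our lower bounds come from projecting onto $N^\circ$. Put $\varphi(\tau)=\sup_t(\tau\sigma_t-s_t)^+$.

**Lemma 2.7.** *Let $p$ be a combination over a finite set $S$, and let $u=P_{N^\circ}(n-p)$. If $\epsilon>0$, $\varphi(\|u\|)\le\epsilon$ and $S\subset T(u,\epsilon)$, then $u\in R(\epsilon)$.*

*Proof.* Since $u\in N^\circ$, we have $\langle l_t,u\rangle\le\sigma_t\|u\|$, which gives Eq. (2.4).

By Moreau's decomposition, $q=n-p-u$ lies in $N$ and is orthogonal to $u$. By Lemma 2.3, $q$ is a limit of combinations $q_k$ of bounded mass over $\{t\mid s_t\le1/k\}$. Weak cluster points of these normals lie in $N$, so
$$\sup\{\langle l_t,u\rangle^+\mid s_t\le 1/k\}\to0.$$
As also $\langle q_k,u\rangle\to0$, the mass that $q_k$ puts on indices with $\langle l_t,u\rangle<-\epsilon/2$ tends to zero. Deleting those terms shows that $q$ is a limit of combinations over $T(u,\epsilon)$. This gives Eq. (2.5). Q.E.D.

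## 3. Hölder Continuity with Intermediate Exponents

We call $\hat x\in C_0$ a *complementary point* if
$$n\in N(\hat x),\quad\text{and}\quad N(\hat x)-\mathbf R_+n\ \text{ is dense in }\ W\equiv\overline{\operatorname{span}}\,N(\hat x).\tag{3.1}$$
This is strict complementarity for the problem of maximizing $\langle n,x\rangle$ over $C_0$. We shall also use the condition
$$\text{for some } r>0,\quad n+w\in N(\hat x)\ \text{ whenever } w\in W,\ \|w\|\le r.\tag{3.2}$$
If $\dim W<\infty$, then Eq. (3.1) implies Eq. (3.2), because a dense convex cone in $W$ is all of $W$.

Complementary points exist in two important cases.

(a) *$C_0$ is a polyhedron.* This is essentially the theorem of Goldman and Tucker [9]. Take a finite description of $C_0$, and choose $\hat x$ in the face $F=\{x\in C_0\mid\langle n,x-x_0\rangle=0\}$ with the fewest active constraints. These constraints are then active on all of $F$. If $y$ is in the polar of $N(\hat x)-\mathbf R_+n$, then $\hat x+\theta y\in F$ for small $\theta>0$, so $y\perp W$. The bipolar theorem gives Eq. (3.1).

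(b) *$X=\mathbf R^m$, for almost every $f$.* Drusvyatskiy and Lewis [8] proved that if $\psi$ is a proper convex function, then for almost every $f$ each minimizer $x$ of $\psi-\langle f,\cdot\rangle$ has $f$ in the relative interior of $\partial\psi(x)$. Taking $\psi$ to be $\frac12\|x\|^2$ plus the indicator function of $C_0$ shows that $\hat x=x_0$ is complementary.

Fix a complementary point and put
$$z=\hat x-x_0,\qquad \hat s_t=s_t-\langle l_t,z\rangle,\qquad \rho_t=\operatorname{dist}(l_t,W).$$
Thus $\hat s_t$ is the slack at $\hat x$, and $\rho_t$ measures the tilt. Since $n$ is normal at both $x_0$ and $\hat x$, we have $\langle n,z\rangle=0$. So $\langle\cdot,z\rangle\ge0$ on the dense cone in Eq. (3.1), and therefore $z\perp W$. It follows that $N(\hat x)=N\cap z^\perp$. Under Eq. (3.2) we then have
$$r\|P_Wv\|\le-\langle n,v\rangle\quad\text{for all } v\in N^\circ.\tag{3.3}$$

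**Proposition 3.4.** *Suppose that Eqs. (3.1) and (3.2) hold, and let*
$$g(\epsilon)=\sup\{\min(\rho_t,\epsilon/\hat s_t)\mid s_t\le\epsilon\},$$
*where $\epsilon/0=\infty$ and $\sup\emptyset=0$. Then $\omega(\epsilon)\le c(\epsilon+g(c\epsilon))$.*

*Proof.* Let $u\in R(\epsilon)$, with $\lambda$ as in Eq. (2.5). Proposition 2.6(3) and Eq. (3.3) give $\|P_Wu\|\le c\epsilon$. Put $v=u-P_Wu$. For a fixed constant $c_1$ and all $t\in T(u,\epsilon)$,
$$-\langle l_t,v\rangle\le c_1\epsilon-s_t,\qquad -\langle l_t,v\rangle\le\rho_t\|v\|.$$
In particular $s_t\le c(\epsilon+\|v\|)$ for these $t$. Both $z$ and $v$ are orthogonal to $n$. Pairing the vector in Eq. (2.5) with each of them gives
$$\textstyle\sum\lambda_t\hat s_t\le c(\epsilon+\|v\|),\qquad \|v\|^2\le\epsilon\|v\|-\sum\lambda_t\langle l_t,v\rangle.$$

Let $G=g(c_1\epsilon)$, and consider the terms $-\lambda_t\langle l_t,v\rangle$. Those with $s_t>c_1\epsilon$ are nonpositive. Those with $\rho_t\le G$ total at most $cG\|v\|$. Every remaining index has $c_1\epsilon\le G\hat s_t$, by the definition of $g$, so the remaining terms total at most $G\sum\lambda_t\hat s_t$.

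Hence $\|v\|^2\le c(\epsilon+G)(\epsilon+\|v\|)$, and so $\|v\|\le c(\epsilon+G)$. Now apply Proposition 2.6(1). Q.E.D.

For the opposite direction we test one constraint at a time. The test is most effective when
$$\text{for some }\beta>0,\quad z+y\in N^\circ\ \text{ whenever } y\perp W,\ \|y\|\le\beta.\tag{3.5}$$

**Lemma 3.6.** *Suppose that Eqs. (3.1) and (3.2) hold. Let $0<\theta\le\theta_0\equiv r/(2L)$ and $u=P_{N^\circ}(n-\theta l_t)$. Then*
$$\|u\|\le\theta\rho_t,\qquad |\langle l_t,u\rangle|\le2\rho_t\|u\|.$$
*If Eq. (3.5) also holds, then $(\|z\|+\beta)\|u\|\ge\theta(\beta\rho_t-s_t)$.*

*Proof.* We have $\|u\|=\operatorname{dist}(n-\theta l_t,N)$ and $n-\theta P_Wl_t\in N$. This gives the first bound.

From $\langle n-\theta l_t,u\rangle=\|u\|^2\ge0$ and Eq. (3.3) we get $r\|P_Wu\|\le\theta|\langle l_t,u\rangle|$. Therefore
$$|\langle l_t,u\rangle|\le L\|P_Wu\|+\rho_t\|u\|\le\tfrac12|\langle l_t,u\rangle|+\rho_t\|u\|,$$
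which gives the second.

For the third, choose $y\perp W$ with $\|y\|\le\beta$ and $\langle l_t,y\rangle=-\beta\rho_t$. Since $z+y\in N^\circ$ and $\langle l_t,z\rangle\le s_t$,
$$\|u\|\,\|z+y\|\ge\langle n-\theta l_t,z+y\rangle\ge\theta(\beta\rho_t-s_t).\qquad\text{Q.E.D.}$$

**Theorem 3.7.** *Suppose that $x_0\ne0$, that Eq. (3.1) holds, that $N$ is finitely generated, and that $\sigma_t^2\le cs_t$ for all $t$. Put*
$$g^*(\epsilon)=\epsilon+\sup\{\min(\rho_t,\epsilon/\rho_t)\mid s_t\le\epsilon\}.$$
*Then $\omega(\epsilon)\le c\,g^*(c\epsilon)$ and $g^*(\epsilon)\le c\,\omega(c\epsilon)$.*

*Proof.* Here $\dim W<\infty$, so Eq. (3.2) holds. Each generator of $N$ either lies in $W$ or has negative inner product with $z$, so Eq. (3.5) holds too. Fix $t$ with $s_t\le\epsilon$, and put $m=\min(\rho_t,\epsilon/\rho_t)$. Note that $m\le\sqrt\epsilon$.

By Eq. (3.5), $\langle l_t,z\rangle+\beta\rho_t\le c\sigma_t$, and so $\beta\rho_t\le\hat s_t+c\sqrt\epsilon$. Thus $\rho_t\le c\sqrt\epsilon$ or $\rho_t\le c\hat s_t$. In either case $\min(\rho_t,\epsilon/\hat s_t)\le cm$. Proposition 3.4 now gives the upper bound.

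If $\beta\rho_t\le2s_t$, then $m\le c\epsilon$. Otherwise apply Lemma 3.6 with $\theta=\theta_0m/\rho_t$. The resulting $u$ satisfies
$$m/c\le\|u\|\le\theta_0m,\qquad s_t-\langle l_t,u\rangle\le c\epsilon.$$
The hypothesis on $\sigma_t$ gives $\varphi(\tau)\le c\tau^2$, so $u\in R(c\epsilon)$ by Lemma 2.7. In both cases, then, $m\le c(\omega(c\epsilon)+\epsilon)$.

Finally, $n\ne0$ forces $\inf s_t=0$. Lowering every $a_t$ by $\epsilon$ therefore shows that $\omega(\epsilon)\ge\epsilon/L$, and the lower bound follows. Q.E.D.

The theorem applies to every description (2.1), (2.2) of a polyhedron not containing the origin. Indeed, $x_0+v\in C_0$ for all small $v\in N^\circ$, which gives $\sigma_t\le cs_t$, and $\sigma_t\le L$.

In the example of Section 1 we may take $\hat x=(1,1)$. Then $W$ is the vertical axis, $\rho_t=t$ and $s_t=t^p$, and the three stated orders follow.

## 4. Lipschitz Continuity for Arbitrary Index Sets

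We begin with a criterion that needs no complementary point.

**Theorem 4.1.** *Assume Eqs. (2.1) and (2.2). For $Q=C_0-x_0$ or $Q=N^\circ$, consider the following condition: there are $c,\delta>0$ such that, whenever $p$ is a combination over a nonempty finite set $S$ and $u=P_Q(n-p)$ has norm at most $\delta$,*
$$\|u\|\le c\max_{t\in S}\,(s_t-\langle l_t,u\rangle).\tag{4.2}$$
*With $Q=C_0-x_0$, this condition is equivalent to $\omega(\epsilon)=O(\epsilon)$. With $Q=N^\circ$ it is sufficient, and it is also necessary if $\{l_t\}$ is totally bounded.*

*Proof.* Suppose that the condition holds for either $Q$. Let $v\in R(\epsilon)$, with combination $p$ as in Eq. (2.5). By Proposition 2.6(3), both $v$ and $n-p$ lie within $c\epsilon$ of a single point of $C_0-x_0\subset Q$. So $u=P_Q(n-p)$ lies within $c\epsilon$ of $v$.

Consequently $\|u\|\le c\sqrt\epsilon\le\delta$, and $s_t-\langle l_t,u\rangle\le c\epsilon$ for the indices occurring in $p$. By Eq. (4.2), $\|u\|\le c\epsilon$; if $p=0$, then simply $u=0$. Hence $\|v\|\le c\epsilon$, and $\omega(\epsilon)=O(\epsilon)$ by Proposition 2.6(1).

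Conversely, suppose that $\omega(\epsilon)\le c_0\epsilon$ for $\epsilon\le\epsilon_0$. First let $Q=C_0-x_0$, so that $x=x_0+u$ equals $P_{C_0}(-p)$. Let $\epsilon$ be the maximum in Eq. (4.2), and lower $a_t$ to $\langle l_t,x\rangle$ for $t\in S$. Both $-p-x$ and $p$ are normal at $x$ to the resulting subset of $C_0$, so $x$ is its point of least norm. Thus $\|u\|\le c_0\epsilon$ if $\epsilon\le\epsilon_0$. Otherwise $\|u\|\le\delta\epsilon/\epsilon_0$.

Now let $Q=N^\circ$, with $\{l_t\}$ totally bounded. Then $\sigma_t\to0$ as $s_t\to0$, so $\varphi(\tau)=o(\tau)$. For $u\ne0$ put $\epsilon=\|u\|/(2c_0+2)$. If $\delta$ is small, then $\epsilon\le\epsilon_0$ and $\varphi(\|u\|)\le\epsilon$. If the maximum in Eq. (4.2) were at most $\epsilon$, Lemma 2.7 and Proposition 2.6(2) would give $\|u\|\le(c_0+1)\epsilon=\|u\|/2$. So the maximum exceeds $\epsilon$. Q.E.D.

Given a complementary point, the condition we aim at is:
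$$\text{for some } M>0,\quad \operatorname{dist}(l_t,W)\le Ms_t\ \text{ whenever }\ \hat s_t<1/M.\tag{4.3}$$

**Proposition 4.4.** *Suppose that Eq. (3.1) holds, that $\{l_t\}$ is totally bounded, and that $\omega(\epsilon)=O(\epsilon)$. Then $\dim W<\infty$ and Eq. (4.3) holds.*

*Proof.* Suppose that $\dim W=\infty$, and let $\eta>0$. Choose a unit vector $y\in W$ orthogonal to a finite $\eta$-net of $\{l_t\}$, so that $|\langle l_t,y\rangle|\le\eta$ for all $t$. By Eq. (3.1) there are $q\in N(\hat x)$ and $\mu\ge0$ with $\|y+q-\mu n\|\le\eta$.

For small $\tau>0$, the point $n-\tau y$ is then within $\eta\tau$ of $(1-\tau\mu)n+\tau q\in N$. By Lemma 2.3, it is within $2\eta\tau$ of a combination over $\{t\mid s_t\le\eta\tau\}$, and this index set lies in $T(\tau y,2\eta\tau)$. Thus $\tau y\in R(2\eta\tau)$, which gives $\tau\le c\eta\tau$ with $c$ independent of $\eta$. This is false for small $\eta$. So $\dim W<\infty$, and Eq. (3.2) holds.

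Next, adjoin to the system all limit points of $\{(l_t,a_t)\}$. This does not change $C_0$, and it preserves Eq. (2.2) and total boundedness. The new set $R(\epsilon)$ lies in the old set $R(2\epsilon)$, so still $\omega(\epsilon)=O(\epsilon)$ by Proposition 2.6. It suffices to prove Eq. (4.3) for the enlarged system. Put $Z=\{t\mid s_t=0\}$. By compactness and Lemma 2.3, a vector $v$ lies in $N^\circ$ as soon as $\langle l_t,v\rangle\le0$ for all $t\in Z$.

Let $u_t=P_{N^\circ}(n-\theta_0l_t)$. For small $\rho_t$, Lemma 3.6 and Eq. (4.2) with $S=\{t\}$ give
$$\|u_t\|\le c(s_t+2\rho_t\|u_t\|).$$
By compactness, $\rho_t\to0$ as $\hat s_t\to0$, since the cluster points of such normals lie in $N(\hat x)\subset W$. Hence there is $\eta_1>0$ such that
$$\|u_t\|\le cs_t\quad\text{whenever}\quad \hat s_t<\eta_1.$$

If $t\in Z$ and $\hat s_t<\eta_1$, it follows that $u_t=0$, that is, $n-\theta_0l_t\in N$. Pairing with $z\in N^\circ$ gives $\hat s_t=0$, and so $l_t\in W$. Every $t\in Z$ therefore has either $l_t\in W$ or $\langle l_t,z\rangle\le-\eta_1$. This proves Eq. (3.5) with $\beta=\eta_1/L$.

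The last part of Lemma 3.6 now gives $\theta_0(\beta\rho_t-s_t)\le cs_t$ whenever $\hat s_t<\eta_1$. This is Eq. (4.3). Q.E.D.

It remains to admit the equalities and implicit equalities of [7]. Let $B$ and $D$ be bounded linear operators into finite dimensional spaces, and let
$$C_0=\{x\mid\langle l_t,x\rangle\le a_t\ (t\in T),\ Bx\le b,\ Dx=d\}.\tag{4.5}$$
We assume that $\|l_t\|\le L$, that some $\tilde x\in C_0$ satisfies Eq. (2.2), and that $Bx=b$ throughout $C_0$. An *admissible* $\epsilon$-perturbation changes each of $l_t,a_t,B,b,D,d$ by at most $\epsilon$, preserves the rank of $A=\binom BD$, and has $C_\epsilon\neq\emptyset$. Let $\Omega(\epsilon)$ be the supremum of $\|x_\epsilon-x_0\|$ over these perturbations.

Near $\tilde x$, the set $C_0$ coincides with $E=\{x\mid Bx\le b,\ Dx=d\}$. Hence $Bx=b$ on $E$, and $E=e_0+Y$ with $Y=\ker A$ and $e_0\perp Y$. The *reduced system*
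$$\langle P_Yl_t,y\rangle\le a_t-\langle l_t,e_0\rangle\qquad(y\in Y)$$
is of the kind considered in Section 2.

**Lemma 4.6.** *If $\omega$ is the modulus of the reduced system, then $\omega(\epsilon)\le\Omega(\epsilon)\le c(\epsilon+\omega(c\epsilon))$.*

*Proof.* The first inequality follows by changing only the $a_t$ and the components of the $l_t$ in $Y$.

For the second, let primes denote the perturbed objects. Since the rank is preserved, the least nonzero singular value of $A'$ stays bounded away from zero. Therefore $\|P_Y-P_{Y'}\|\le c\epsilon$. The operator
$$U=(P_{Y'}P_Y+P_{Y'^\perp}P_{Y^\perp})\,(I-(P_Y-P_{Y'})^2)^{-1/2}$$
is orthogonal and maps $Y$ onto $Y'$ [11, Chap. I], and $\|U-I\|\le c\epsilon$.

Write $x_\epsilon=e+Uy$ with $e\perp Y'$ and $y\in Y$. Then $e+Y'\subset E'$. By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most a constant times the largest violation in a given finite description. Applied in $Y^\perp$, it gives
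$$\|P_{Y^\perp}e-e_0\|\le c\epsilon(1+\|e\|).$$
Also $\|P_Ye\|\le c\epsilon\|e\|$. Thus $\|e-e_0\|\le c\epsilon$.

The point $y$ has least norm in $Y$ subject to $\langle l_t',Uy\rangle\le a_t'-\langle l_t',e\rangle$ for all $t$. This is a $c\epsilon$-perturbation of the reduced system, so $y$ is within $\omega(c\epsilon)$ of $x_0-e_0$. The bound follows. Q.E.D.

The normal cones of the set (4.5) are those of the reduced system plus the finite dimensional space $Y^\perp$. So Eqs. (3.1), (3.2) and (4.3), and the finiteness of $\dim W$, mean the same for both systems. We can now state the main result.

**Theorem 4.7.** *Let $C_0$ be given by Eq. (4.5), with $T$ arbitrary and with the assumptions stated there. Let $\hat x$ be a complementary point.*

(1) *If Eqs. (3.2) and (4.3) hold, there are $c,\epsilon_0>0$ such that $\|x_\epsilon-x_0\|\le c\epsilon$ for every admissible $\epsilon$-perturbation with $\epsilon\le\epsilon_0$.*

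(2) *If $\{l_t\}$ is totally bounded, such $c$ and $\epsilon_0$ exist if and only if $\dim W<\infty$ and Eq. (4.3) holds.*

*Proof.* By Lemma 4.6 we may work with the reduced system. Assume Eq. (4.3), and let $s_t\le\epsilon$. Then $\rho_t\le M\epsilon$ or $\epsilon/\hat s_t\le M\epsilon$. So $g(\epsilon)\le M\epsilon$, and Proposition 3.4 proves (1). Since $\dim W<\infty$ implies Eq. (3.2), this also proves sufficiency in (2). Necessity is Proposition 4.4. Q.E.D.

For finite $T$ a complementary point exists and $\dim W<\infty$. Moreover, for large $M$ the inequality $\hat s_t<1/M$ forces $\hat s_t=0$, and hence $l_t\in W$. So we recover [7, Theorem 3.10]. The strongly unique case, in which $n$ is interior to $N$, is the case $\hat x=x_0$, $W=X$.

For any system (2.1), (2.2) in $\mathbf R^m$ and almost every $f$, we may take $\hat x=x_0$, and the criterion becomes
$$\omega(\epsilon)=O(\epsilon)\iff \operatorname{dist}(l_t,\operatorname{span}N)\le Ms_t\ \text{ for some } M \text{ and all } t.$$

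Total boundedness cannot be dropped from (2). In $\mathbf R\times\ell^2$, impose $\langle y,v\rangle-\xi\le10^{-k}-1$ for every $k\ge1$ and every unit vector $y$ supported on the coordinates $j\ge k$. We say that such a constraint has level $k$. Then $x_0=(1,0)$ is complementary and $W=\mathbf Rn$. All $\rho_t$ equal $1$, so Eq. (4.3) fails.

Nevertheless $\omega(\epsilon)=O(\epsilon)$. To see this, let $(\xi,v)\in R(\epsilon)$. Then $|\xi|\le c\epsilon$, and for each $i$ the part of $v$ with $j\ge i$ has norm at most $10^{-i}+c\epsilon$. Let $k$ be the least level occurring in Eq. (2.5). The part of $v$ with $j<k$ has norm at most $\epsilon$.

If $10^{-k}$ exceeded a large multiple of $\epsilon$, each $y$ of level $k$ in Eq. (2.5) would have $y_kv_k\ge10^{-k}/2$. The $k$th coordinate of Eq. (2.5) would then force $|v_k|\le\epsilon$, a contradiction. Hence $10^{-k}\le c\epsilon$, and $\|v\|\le c\epsilon$.

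## 5. Uniformity in the Point Approximated

So far $f$ has been fixed. Asking for a constant that is locally uniform in $f$ leads back to polyhedra, and no complementarity assumption is needed.

**Theorem 5.1.** *Let $X=\mathbf R^m$, and let $C_0$ be a bounded set given by Eqs. (2.1) and (2.2). The following are equivalent.*

(1) *For each bounded set $F$ there are $c,\epsilon_0>0$ such that $\|P_{C_\epsilon}f-P_{C_0}f\|\le c\epsilon$ for all $f\in F$ and all $\epsilon$-perturbations with $\epsilon\le\epsilon_0$.*

(2) *$C_0$ is a polytope, and for some $M$,*
$$\|P_{C_0}(x+l_t)-x\|\le M(a_t-\langle l_t,x\rangle)\quad\text{for all } x\in C_0,\ t\in T.$$

*Proof.* Assume (1), with $F$ the set of points within $L$ of $C_0$. Fix $x\in C_0$, and let $s_t$, $\sigma_t$, $N$ and $N_\gamma$ refer to $x$. Let $p\in N_\gamma$, with $\|p\|\le L$ and $\gamma\le\epsilon_0$. Lowering $a_t$ to $\langle l_t,x\rangle$ whenever $s_t\le\gamma$ makes $x$ the projection of $x+p$. So $x'=P_{C_0}(x+p)$ satisfies $\|x'-x\|\le c\gamma$. Taking $p=l_t$ gives the inequality in (2) for $s_t\le\epsilon_0$. For larger $s_t$ it holds because its left side is at most $L$.

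An index with slack at most $\gamma/4$ at $x'$ has $s_t\le\gamma/4+c\gamma\sigma_t$. Since $\sigma_t\to0$ as $s_t\to0$, this gives $s_t\le\gamma/2$ when $\gamma$ is small. Hence $N(x')\subset N_{\gamma/2}$. As $p-(x'-x)\in N(x')$, we get
$$\operatorname{dist}(p,N_{\gamma/2})\le c\gamma.$$
Project $p$ successively onto $N_{\gamma/2},N_{\gamma/4},\dots$; these projections do not increase norms. The resulting sequence converges to a point of $N$ within $2c\gamma$ of $p$.

Thus $\sigma_t\le cs_t$ for all $t$, with a constant that may depend on $x$. So $C_0$ coincides near $x$ with the cone $x+N^\circ$, and some neighborhood of $x$ contains no extreme point other than $x$. By compactness $C_0$ has finitely many extreme points, and it is a polytope (compare Klee [12]).

Now assume (2). Apply Proposition 2.6 after translating by $f$; the constants are uniform over $F$. We obtain a point $x\in C_0$ within $c\epsilon$ of $P_{C_\epsilon}f$, and a combination of bounded mass within $c\epsilon$ of $f-x$, over indices with slack at most $c\epsilon$ at $x$. For each of these indices, $x^t=P_{C_0}(x+l_t)$ is within $c\epsilon$ of $x$, and $l_t$ is within $c\epsilon$ of $N(x^t)$.

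Every facet containing some $x^t$ passes within $c\epsilon$ of $x$. There are only finitely many families of facets, so for small $\epsilon$ these facets have a common point. By Hoffman's theorem they have a common point $x^*$ within $c\epsilon$ of $x$. Then $N(x^t)\subset N(x^*)$ for each $t$, so $\operatorname{dist}(f-x^*,N(x^*))\le c\epsilon$. Therefore $\|P_{C_0}f-x^*\|\le c\epsilon$, which proves (1). Q.E.D.
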